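# Symmetry breaking by a common stimulus in two populations of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how different two identical neural populations can be made by an external current that is the same for every neuron. We use the infinite-size equations of Ratas and Pyragas for quadratic integrate-and-fire neurons with Lorentzian heterogeneity $\Delta$, synaptic threshold $V_{th}$, and internal and external couplings $J_{in}$, $J_{ex}$. Each stimulus is bounded, but its amplitude may be as large as needed. The populations become identical for all stimuli and all initial states if and only if $-8\pi\Delta\le (J_{in}-J_{ex})V_{th}\le\pi\Delta$. Outside this window there is an explicit largest sustainable asymmetry, and below it any non-symmetric state can be steered to any other in any prescribed time. For $J_{in}\ge J_{ex}$, and for $J_{in}V_{th}>8\pi\Delta$, we also find the exact boundary of stable symmetry breaking. On one side, almost every solution becomes symmetric under every stimulus. On the other, a periodic stimulus of any prescribed period can produce a stable non-symmetric response.

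## I. Introduction

Networks of identical units often settle into states that are less symmetric than their wiring. The best known examples are chimera states [1]. They became analytically accessible when Abrams et al. [2] applied the Ott–Antonsen reduction [3] to two symmetrically coupled populations.

For quadratic integrate-and-fire (QIF) neurons the corresponding reduction is the Lorentzian ansatz [4]. Ratas and Pyragas extended it to synapses that act while the presynaptic potential exceeds a threshold [5]. In two identical populations with such synapses they found non-symmetric steady, periodic and chaotic states, and discussed them in connection with unihemispheric sleep [6]. Related two-population models were analyzed in Refs. [7,8].

Less is known about what stimulation can do to these states. Chimeras can be stabilized or moved by feedback [9,10]. A single input can control finitely many uncoupled neurons if their parameters differ [11]. For QIF mean-field equations, controllability has been studied locally, near a limit cycle [12]. In the opposite direction, contraction theory gives sufficient conditions for commonly driven rate models to synchronize [13]. We know of no global description of the reachable states of two identical populations, and of no sharp threshold valid for all stimuli.

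In this paper we ask what a stimulus that cannot tell the populations apart can do to their symmetry. Can it create an asymmetry, or exchange the active and the quiet population? In a first-order rate model such an exchange is impossible, because the invariant line $r_0=r_1$ divides the phase plane. For the model of Ref. [6] we determine the reachable set, up to its boundary, for all parameters. We also determine when stable non-symmetric responses exist, provided that $J_{in}\ge J_{ex}$ or $J_{in}V_{th}>8\pi\Delta$, and apart from the threshold values themselves.

We borrow several general ideas. These are the hyperbolic geometry of oscillator populations [14,15], the enlargement of control systems by strong short inputs [16], and volume arguments for almost global convergence [17]. We also use the principle that a negative trace permits stabilization once the exponents can be mixed [18,19].

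Section II introduces the model. Section III gives conditions under which symmetry is restored, and Sec. IV shows that they are sharp. Two other couplings are treated in Sec. V, and Sec. VI discusses the results.

## II. The model

Neuron $l$ of population $j=0,1$ obeys
$$
\dot V_{l,j}=V_{l,j}^2+\eta_l+\mathcal I_j+u(t),\qquad \mathcal I_j=V_{th}(J_{in}S_j+J_{ex}S_{1-j}),\tag{1}
$$
with reset from $+\infty$ to $-\infty$. Here $S_j$ is the fraction of population $j$ above the threshold $V_{th}>0$. The $\eta_l$ have a Lorentzian density with center $\bar\eta$ and half-width $\Delta>0$. The only addition to Ref. [6] is the *stimulus* $u$, which may be any bounded piecewise continuous function on $[0,\infty)$.

In the infinite-size limit, the firing rates $r_j>0$ and mean potentials $v_j$ satisfy [4–6]
$$
\dot r_j=\frac{\Delta}{\pi}+2r_jv_j,\qquad \dot v_j=\bar\eta+v_j^2-\pi^2r_j^2+\mathcal I_j+u,\qquad
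S_j=\frac12-\frac1\pi\arctan\frac{V_{th}-v_j}{\pi r_j}.\tag{2}
$$
All results below concern these macroscopic equations. We use the parameters
$$
a=\frac{J_{in}V_{th}}{\pi\Delta},\qquad b=\frac{J_{ex}V_{th}}{\pi\Delta},\qquad k=a-b,\qquad \sigma=a+b .
$$

### A. Hyperbolic form of the equations

Let $z_j=x_j+iy_j=v_j-V_{th}+i\pi r_j$, a point of the upper half-plane $\mathbb H$, and let $\alpha_j=\arg z_j\in(0,\pi)$. Then $S_j=1-\alpha_j/\pi$, and the state $z=(z_0,z_1)$ obeys
$$
\dot z_j=(z_j+V_{th})^2+U(t)+\Delta f_j(z),\qquad f_j=i-a\alpha_j-b\alpha_{1-j},\tag{3}
$$
where $U$ differs from $u$ by a constant. We measure the *asymmetry* by
$$
s=\frac{|z_0-z_1|}{2\sqrt{y_0y_1}}=\sinh\frac d2 ,
$$
where $d$ is the hyperbolic distance between $z_0$ and $z_1$. The total variation distance between the two Lorentzian voltage distributions is $(2/\pi)\arctan s$ [20].

The isometry group $G=\mathrm{PSL}(2,\mathbb R)$ acts on both populations at once. It preserves $s$ and the volume $\prod_j dx_jdy_j/y_j^2$, and it acts simply transitively on each level $s=\mathrm{const}>0$. Its generators, the *Killing fields*, are the real polynomials of degree at most two. The first two terms of Eq. (3) form such a field, so they change neither $s$ nor the volume.

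Put $h=(1/y_0+1/y_1)/2$. For any two solutions of $\dot z_j=(z_j+V_{th})^2+I_j(t)+i\Delta$ with real $I_j$, differentiation gives
$$
\frac{\dot s}{s}=\frac{(x_0-x_1)(I_0-I_1)}{|z_0-z_1|^2}-\Delta h .\tag{4}
$$
In particular, $\dot s\le h\,(|I_0-I_1|/2-\Delta s)$. Apply this to one population, whose total input is bounded, and to the equilibrium with zero input. It shows that every sufficiently large hyperbolic disc about that equilibrium is forward invariant. Thus, for each stimulus, solutions exist for all $t\ge0$, and the phase space is exhausted by forward invariant compact sets.

## III. Convergence to symmetric solutions

For Eq. (3), formula (4) reads
$$
\frac{\dot s}{s}=\Delta h\,(kQ-1),\qquad Q=\frac{(x_0-x_1)(\alpha_1-\alpha_0)}{h\,|z_0-z_1|^2}.\tag{5}
$$
The stimulus does not appear. It affects the asymmetry only by moving the state along a level of $s$.

### A. All initial states

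**Lemma 1.** *The maximum of $kQ$ on the level $s>0$ is attained and equals*
$$
\Lambda(s)=\begin{cases}k\,\dfrac{\arctan s}{s}, & k\ge0,\\[3mm]
\dfrac{|k|}{2}\displaystyle\max_{0\le c\le1}\;c\int_c^1\frac{d\nu}{1+s^2\nu^2}, & k<0.\end{cases}\tag{6}
$$

*Proof.* Define $c$ by $sc=(x_0-x_1)/(y_0+y_1)$. Then $|c|\le1$, with equality exactly when $y_0=y_1$. Also $\arg(z_0-\bar z_1)=\pi/2-\arctan(sc)$.

Let $c'$ be the same quantity for the points $z_j'=-1/z_j$, which have the same $s$. Taking arguments in $z_0'-\bar z_1'=(z_0-\bar z_1)/(z_0\bar z_1)$ gives
$$
\alpha_1-\alpha_0=\arctan(sc)-\arctan(sc').
$$
No multiple of $2\pi$ appears, since both sides lie in $(-\pi,\pi)$. Therefore
$$
Q=\frac{c\,(\alpha_1-\alpha_0)}{2s}=\frac c2\int_{c'}^{c}\frac{d\nu}{1+s^2\nu^2},
$$
and $kQ\le\Lambda(s)$. For $k\ge0$, equality holds at $(s+i,-s+i)$.

For $k<0$, let $c\in(0,1)$ be a maximizer in Eq. (6). The level is connected and contains states with $c=\pm1$, so it contains a state with this $c$. That state has $y_0\ne y_1$. Translate it by $q\in\mathbb R$, which leaves $s$ and $c$ unchanged. The difference $\alpha_1-\alpha_0$ tends to zero as $q\to\pm\infty$, and its derivative is
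$$
\frac{y_0}{|z_0+q|^2}-\frac{y_1}{|z_1+q|^2}\sim\frac{y_0-y_1}{q^2}.
$$
Hence it takes both signs and has a negative minimum. There the inverted points have equal heights, so $|c'|=1$. Negativity gives $c'>c$, so $c'=1$. ∎

For $k\ne0$, the function $\Lambda$ decreases strictly to zero. It starts from $k$ if $k>0$ and from $|k|/8$ if $k<0$. We set
$$
s_*=0\quad\text{if } -8\le k\le1,\qquad\qquad \Lambda(s_*)=1\quad\text{otherwise}.\tag{7}
$$
For $k>1$, the number $s_*$ is the positive root of $s=k\arctan s$.

**Theorem 1.** *For every stimulus and every initial state,*
$$
s(t)\le\max\{s(0),s_*\}\qquad\text{and}\qquad\limsup_{t\to\infty}s(t)\le s_* .
$$
*In particular, $s(t)\to0$ if $-8\le k\le1$, exponentially if $-8<k<1$.*

*Proof.* By Lemma 1, $\dot s\le\Delta h\,s\,[\Lambda(s)-1]$. The solution stays in a compact set, so $h$ is bounded away from zero. ∎

### B. Almost all initial states

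Symmetry can also be restored because keeping the populations apart would expand phase volume indefinitely. The divergence of Eq. (3) with respect to the hyperbolic volume is
$$
\Delta\sum_j\frac{a\sin^2\alpha_j-2}{y_j}=2\Delta h\,(aY-2),\qquad
Y=\frac{y_1\sin^2\alpha_0+y_0\sin^2\alpha_1}{y_0+y_1}.\tag{8}
$$
To compare Eqs. (5) and (8), we introduce two concave nondecreasing functions on $(0,1]$:
$$
\varphi_+(Y)=\int_0^1\frac{Y\,d\nu}{Y(1-\nu^2)+\nu^2},\qquad
\varphi_-(Y)=\max_{0\le m\le\sqrt Y}\frac{m(1-m)}2 .
$$
Note that $\varphi_+(\cos^2\tau)=\tau\cot\tau$ for $0<\tau<\pi/2$.

**Lemma 2.** *At every non-symmetric state, $-\varphi_-(Y)\le Q\le\varphi_+(Y)$.*

*Proof.* If $\alpha_0=\alpha_1$, then $Q=0$. Otherwise we may label the populations so that $\alpha_1=\bar\alpha+\delta$ and $\alpha_0=\bar\alpha-\delta$, with $0<\delta<\pi/2$. Put
$$
z_1-z_0=\ell e^{i\omega},\qquad \gamma=\frac{2\sqrt{y_0y_1}}{y_0+y_1}\le1,\qquad m=\sqrt{\gamma\sin\alpha_0\sin\alpha_1}.
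$$
The arithmetic–geometric mean inequality gives $m^2\le Y$. We shall use twice the inequality
$$
\sin(\theta+\delta)\sin(\theta-\delta)=\sin^2\theta-\sin^2\delta\le\sin^2\theta\cos^2\delta .
$$
With $\theta=\bar\alpha$ it gives $m\le\sin\bar\alpha\cos\delta$.

By the law of sines, $|z_j|\sin2\delta=\ell\sin(\omega-\alpha_{1-j})$. Adding these two relations shows that $\sin(\omega-\bar\alpha)>0$. Multiplying them gives $2\sqrt{|z_0||z_1|}\,\sin\delta\le\ell\sin(\omega-\bar\alpha)$. Since $1/h=\gamma\sqrt{y_0y_1}$, we obtain
$$
|Q|\le\frac{\sqrt\gamma\,\delta}{\sin\delta}\;m\,|\cos\omega|\,\sin(\omega-\bar\alpha).\tag{9}
$$

Write $m=\cos\tau$, so that $\delta\le\tau<\pi/2$. Then Eq. (9) yields $Q\le\tau\cot\tau=\varphi_+(m^2)\le\varphi_+(Y)$.

Now suppose $Q<0$. Then $x_1>x_0$ while $x_1/y_1<x_0/y_0$, so $x_0$ and $x_1$ are nonzero and have the same sign. After applying $z\mapsto-\bar z$ and relabeling if necessary, both are positive. Hence $y_1/y_0>\tan\alpha_1/\tan\alpha_0$, and
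$$
\sqrt{1-\gamma^2}=\frac{y_1-y_0}{y_1+y_0}\ge\frac{\sin2\delta}{\sin2\bar\alpha}\ge\sin2\delta .
$$
Here $2\delta<\pi/2$, so $\gamma\le\cos2\delta\le\cos^2\delta$ and therefore $\sqrt\gamma\,\delta\le\sin\delta$. Moreover, $\cos\omega>0$ and
$$
2\cos\omega\sin(\omega-\bar\alpha)=\sin(2\omega-\bar\alpha)-\sin\bar\alpha\le1-m .
$$
Equation (9) now gives $-Q\le m(1-m)/2\le\varphi_-(Y)$. ∎

The divergence (8) changes sign at $Y=2/a$. This leads to the thresholds $k_\pm=\pm1/\varphi_\pm(2/a)$, that is,
$$
k_+=\frac{\sqrt{a/2-1}}{\arctan\sqrt{a/2-1}}\quad(a>2),\qquad\qquad k_-=-\frac{a}{\sqrt{a/2}-1}\quad(a>8).\tag{10}
$$
In these ranges $k_+>1$ and $k_-<-8$. For $a\le2$ we set $k_+=1$.

**Theorem 2.** *Suppose that $0\le k<k_+$, or that $a>8$ and $k_-<k<0$. Then, for every stimulus, $s(t)\to0$ exponentially from Lebesgue almost every initial state.*

*Proof.* The case $a\le2$ is covered by Theorem 1. Otherwise let $\Psi=k\varphi_+$ for $k\ge0$ and $\Psi=|k|\varphi_-$ for $k<0$. By assumption, $\varepsilon=1-\Psi(2/a)>0$. Lemma 2 and the tangent line to $\Psi$ at $2/a$ give
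$$
kQ-1\le2\mu\,(aY-2)-\varepsilon
$$
with a constant $\mu\ge0$.

Let $K$ be a forward invariant compact set, let $h_0=\min_Kh$, and let $\mathcal V_t$ be the Jacobian of the time-$t$ map with respect to the hyperbolic volume. By Eqs. (5) and (8), solutions starting in $K$ satisfy
$$
s(t)\le s(0)\,\mathcal V_t^{\,\mu}\,e^{-\varepsilon\Delta h_0t}.
$$
The time-$n$ map sends $K$ injectively into itself, so $\int_K\mathcal V_n\le\operatorname{vol}K$. Hence $\sum_nn^{-2}\mathcal V_n$ is finite almost everywhere, and there $s(n)$ decays exponentially. Intermediate times follow because $\dot s/s$ is bounded above on $K$. ∎

## IV. Non-symmetric solutions

We now prove the converses of Theorems 1 and 2. Write $\Omega=\{0<s<s_*\}$.

### A. Strong short stimuli

Let $\iota=(i,i)$. Let $\mathcal C$ be the convex cone of vector fields generated by the Killing fields and by the images of $f$ and $\iota$ under $G$.

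These fields are forward complete. Indeed, at each instant each population follows a bounded combination of finitely many fixed fields, and this combination does not increase hyperbolic distances. Its distance from $i$ therefore grows at most linearly. Let $\mathcal G\supset G$ be the semigroup generated by the forward flows of $\mathcal C$.

**Lemma 3.** *Let $\Phi\in\mathcal G$ and $T>0$. On any compact set, $\Phi$ is a $C^1$ limit of time-$T$ maps of Eq. (3) under piecewise constant stimuli. If $\Phi$ is a composition of flows of $\pm1$, $\pm z$, $z^2+1$ and $f$ whose times range over a compact set, the approximation can be made uniform and continuous in these times.*

*Proof.* Call a map *fast* if, on compact sets, it is a $C^1$ limit of solution maps of piecewise constant stimuli whose durations tend to zero. Compositions and $C^1$ limits of fast maps are fast.

Suppose that $g\in G$ and $g^{-1}$ are fast. Apply $g$, run Eq. (3) with constant $U$ for a time $t/\lambda$, and apply $g^{-1}$. The result is the time-$t$ map of $\lambda^{-1}$ times the pullback of the field (3) by $g$. Substitution gives the following limits of this field as $\lambda\to\infty$, in $C^1$ on compact sets.

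| $g(z)$ | $U$ | limit |
|---|---|---|
| $z$ | $\pm\lambda$ | $\pm1$ |
| $z\pm\lambda$ | $-(V_{th}\pm\lambda)^2$ | $\pm2z$ |
| $\lambda z-V_{th}$ | $\lambda^2$ | $z^2+1$ |
| $z/\lambda$ | $-V_{th}^2$ | $\Delta f$ |

Each row uses only isometries supplied by earlier rows, so all these flows are fast. The last row uses the invariance $f(z/\lambda)=f(z)$ of the threshold synapse.

The flow of $z^2+1$ is the rotation about $i$, with period $\pi$. Together with translations and dilations it generates $G$, so all of $G$ is fast. Also $f(z+\lambda)\to\iota$ as $\lambda\to+\infty$. Conjugation and the Trotter product formula now show that all of $\mathcal G$ is fast.

It remains to fill the prescribed time. In the third row the pullback itself is
$$
\lambda(z^2+1)+\lambda^{-1}\Delta f(z-V_{th}/\lambda).
$$
Take $\lambda=\pi n/T$ with a large integer $n$. In the rotating frame this field is $O(1/\lambda)$ in $C^1$, so its time-$T$ map is close to the identity. Fix such an $n$ and put this waiting stage before $\Phi$. Then make all other stages so short that deducting their total duration from the waiting time changes the result as little as we wish.

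Every stage depends continuously and uniformly on the flow times, which gives the last assertion. ∎

### B. Reachable states

**Theorem 3.** *Let $s(z)>0$ and $0<s(z')<\max\{s(z),s_*\}$. For every $T>0$, a piecewise constant stimulus steers $z$ exactly to $z'$ in time $T$.*

*Proof.* Consider the levels of $s$ that can be visited from $z$ by isometries and forward flows of $f$. They form an interval, and every point of a visited level can be reached.

Every positive level is crossed transversally downward by an orbit of $f$, since $Q=0$ when $x_0=x_1$. By Lemma 1, every level in $(0,s_*)$ is also crossed transversally upward. An isometry lets us join such an orbit shortly before the crossing. Hence the interval has infimum zero and supremum at least $s_*$. This proves that
$$
\text{a composition of isometries and forward flows of } f \text{ takes } z \text{ to } z'.\tag{11}
$$

We may arrange that the last flow crosses the level $s(z')$ transversally and is followed by an isometry. Write that isometry as a product of a rotation, a dilation and a translation. Realize each of the last two by two opposite flows with positive times.

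The time of the last flow of $f$ and the three parameters of the isometry are local coordinates around $z'$. Lemma 3 replaces this coordinate map by a uniformly close continuous map whose values are reached in time $T$. By Brouwer's theorem, its image still contains $z'$. ∎

Theorems 1 and 3 determine the reachable set up to its boundary. If $k\notin[-8,1]$, we may take $z'=z\in\Omega$ and repeat the stimulus to obtain a non-symmetric periodic solution. So the window in Theorem 1 is exact, including its endpoints.

Every attractor of the free network lies in $\{s\le s_*\}$, which is the closure of $\Omega$ when $s_*>0$. A common stimulus can therefore move the network from a non-symmetric state of one attractor into the basin of any other. In particular, it can exchange the two populations in each chimera-like attractor of Ref. [6].

### C. Stable periodic responses

The periodic solutions just constructed need not be stable. Stability is decided by the thresholds (10).

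**Theorem 4.** *Suppose that $k>k_+$, or that $a>8$ and $k<k_-$. Let $T>0$, and let $O\subset\Omega$ be nonempty and open. Then some piecewise constant $T$-periodic stimulus admits an exponentially stable $T$-periodic solution with $z(0)\in O$.*

We shall find a closed path that contracts volume and then share the contraction among all four directions. For $z\in\Omega$, consider the semigroup
$$
\Gamma_z=\{D\Phi(z):\ \Phi\in\mathcal G,\ \Phi(z)=z\}\subset \mathrm{GL}^+(4,\mathbb R).
$$

**Lemma 4.** *If $a,b>0$ and $z\in\Omega$, then the interior of $\Gamma_z$ is dense in $\Gamma_z$.*

*Proof.* Let $\mathcal A$ be the linear span of the linearizations at $z$ of those fields of $\mathcal C$ that vanish at $z$. Krener's theorem [21] states that a point at which a family of vector fields is bracket generating lies in the closure of the interior of its forward reachable set. Applied on the matrix group, it reduces the lemma to showing that $\mathcal A$ generates the Lie algebra $\mathfrak{gl}(4,\mathbb R)$.

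The values at $z$ of the fields of $\mathcal C$ fill the tangent space. Indeed, Killing fields give all directions along the level, and images of $f$ cross the level both ways. So if $F_1,F_2\in\mathcal C$ agree at $z$, we can add one field of $\mathcal C$ to both and make them vanish there. Thus $\mathcal A$ contains the linearization of every field in the *linear span* of $\mathcal C$ that vanishes at $z$.

This span contains the fields
$$
\big(a\chi(z_0)+b\chi(z_1),\ b\chi(z_0)+a\chi(z_1)\big),
$$
where $\chi$ is any linear combination of the functions $\arg(\,\cdot-q)$, $q\in\mathbb R$. The values and gradients of $\chi$ at $z_0$ and $z_1$ can be prescribed freely. Otherwise there would be a nontrivial identity in $q$,
$$
\sum_j\Big[c_j\arg(z_j-q)+\operatorname{Im}\frac{d_j}{z_j-q}\Big]=0,\qquad c_j\in\mathbb R,\ d_j\in\mathbb C .
$$
Differentiating it and comparing the poles at the four distinct points $z_j,\bar z_j$ gives $c_j=d_j=0$.

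Take $\chi$ vanishing at both points. Then $\mathcal A$ contains
$$
\big(a\xi(z_0),b\xi(z_1)\big)\otimes\theta_0\qquad\text{and}\qquad\big(b\xi(z_0),a\xi(z_1)\big)\otimes\theta_1
$$
for $\xi=1$ and arbitrary covectors $\theta_j$ of population $j$. By conjugation with $G$ and linearity, the same holds for every Killing field $\xi$.

Let $t_j$ and $n_j$ be the unit tangent and normal at $z_j$ to the oriented geodesic through both points. The values of Killing fields span $n_0$, $n_1$ and $t_0+t_1$. Put $p_j=at_j+bt_{1-j}$. Then $\mathcal A$ contains $n_j\otimes\theta$ for every covector $\theta$. It also contains $p_j\otimes n_j^*$, where $n_j^*$ is the covector dual to $n_j$. Finally,
$$
[\,p_j\otimes n_j^*,\ n_j\otimes\theta\,]=p_j\otimes\theta-\theta(p_j)\,n_j\otimes n_j^* .
$$
Since $\Omega\ne\emptyset$ implies $a\ne b$, the vectors $p_0,p_1,n_0,n_1$ form a basis. So all matrices are generated. ∎

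The next lemma belongs to the theory of semigroups with interior points [22]. We include a direct proof. A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix.

**Lemma 5.** *Let $\Gamma\subset \mathrm{GL}^+(4,\mathbb R)$ be a semigroup with an interior point $D=\operatorname{diag}(d_1,\dots,d_4)$, where $d_1>\dots>d_4>0$. Suppose that for each $m=1,2,3$ some element of $\Gamma$ has a vanishing leading principal minor of order $m$. Then every matrix with positive determinant has a positive multiple in $\Gamma$.*

*Proof.* The permutations of the monomial matrices in $\Gamma$ form a group $W$.

Take $B\in\Gamma$ with Bruhat decomposition $B=LPR$, where $L$ is lower unipotent, $P$ is monomial and $R$ is upper unipotent. The leading minors of $B$ and $P$ coincide. Since $D^nL^{-1}D^{-n}\to I$ and $D$ is interior,
$$
D^{n+1}L^{-1}=(D\cdot D^nL^{-1}D^{-n})\,D^n\in\Gamma
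$$
for large $n$. Likewise $R^{-1}D^{n+1}\in\Gamma$, and so $D^{n+1}PD^{n+1}\in\Gamma$. Hence, for each $m$, some element of $W$ does not preserve $\{1,\dots,m\}$.

Suppose that $w\in W$ inverts a pair, meaning $i<j$ and $w(i)>w(j)$. We claim that the transposition $(i\,j)$ is in $W$. Let $P\in\Gamma$ be monomial with permutation $w$. For a large $n_0$, the matrix $D'=P^{23}D^{n_0}P\in\Gamma$ is diagonal with $|D'_{ii}|<|D'_{jj}|$. Let $E_{ij}$ denote the matrix units, and fix a small $\varepsilon>0$. Then
$$
M=(D')^n\,D(I+\varepsilon E_{ji})\,D^n\in\Gamma ,
$$
and the ratios $\kappa=M_{ii}/M_{ji}$ and $\kappa'=M_{jj}/M_{ji}$ tend to zero as $n\to\infty$. For large $n$ the matrix
$$
D(I-\kappa E_{ij})\,M\,(I-\kappa'E_{ij})D
$$
therefore lies in $\Gamma$. It is monomial with permutation $(i\,j)$, which proves the claim.

A permutation that does not preserve $\{1,\dots,m\}$ inverts some pair $i\le m<j$. The transposition $(i\,j)$ inverts the pair $m,j$, and $(m\,j)$ inverts the pair $m,m+1$. So $W$ contains all adjacent transpositions and is the full symmetric group.

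Choose a monomial $P\in\Gamma$ whose permutation is a 4-cycle. Then $(PD)^8$ is a positive scalar matrix in the interior of $\Gamma$. The semigroup of positive multiples of elements of $\Gamma$ thus contains a neighborhood of $I$, and hence the connected group $\mathrm{GL}^+(4,\mathbb R)$. ∎

*Proof of Theorem 4.* It suffices to find one $z\in\Omega$ and one $\Phi\in\mathcal G$ fixing $z$ such that $D\Phi(z)$ has spectral radius below one. Indeed, given $z'\in O$, statement (11) provides $\Phi_1,\Phi_2\in\mathcal G$ with $\Phi_1(z')=z$ and $\Phi_2(z)=z'$. For large $n$, the point $z'$ is an attracting fixed point of $\Phi_2\Phi^n\Phi_1$. Such a point persists under the approximation of Lemma 3.

*Step 1: volume contraction for $k>k_+$.* For $0<s<s_*$, put $\varepsilon=\Lambda(s)-1>0$. The field
$$
f+\varepsilon\iota-(1+\varepsilon)z+\pi\sigma/2
$$
belongs to $\mathcal C$ and vanishes at $(s+i,-s+i)$. Its linearization is block triangular, with eigenvalues
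$$
-(1+\varepsilon)\ \ (\text{twice}),\qquad \frac{k}{1+s^2}-(1+\varepsilon),\qquad \frac{\sigma}{1+s^2}-(1+\varepsilon).
$$
The third is negative because $s/(1+s^2)<\arctan s$. If $b\le0$, then $\sigma\le k$, all four are negative, and the proof is complete.

If $b>0$, then $\sigma>k>0$ and the linearization is diagonalizable. As $s\uparrow s_*$, its trace tends to $2a/(1+s_*^2)-4$, which is negative because $k>k_+$.

From now on we may assume $a,b>0$. This is automatic when $a>8$ and $k<k_-$.

*Step 2: linearization at a symmetric state.* Let $o=(i,i)$. For real $q$, the field $f(z+q)-z+\sigma\arg(i+q)\in\mathcal C$ vanishes at $o$. On longitudinal perturbations $(\zeta,\zeta)$ and transverse perturbations $(\zeta,-\zeta)$, its linearization acts as
$$
A_\parallel=-I+\sigma B,\qquad A_\perp=-I+kB,
$$
where
$$
B=\frac1{1+q^2}\begin{pmatrix}1&-q\\0&0\end{pmatrix}=\tfrac12\left(\rho^2I+q\rho^2\mathsf J+\rho\,\mathsf M\right),\qquad\rho=(1+q^2)^{-1/2}.
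$$
Here $\mathsf J$ is the rotation by $\pi/2$ and $\mathsf M$ is a reflection. Conjugation by rotations about $i$ turns $\mathsf M$ into any reflection. We form two kinds of fields in $\mathcal C$.

First, averaging over $\pm q$ gives, for each $\rho\in(0,1]$, a field $F_\rho$ with
$$
B=\operatorname{diag}(\beta_1,\beta_2),\qquad \beta_{1,2}=\tfrac12\left(\rho^2\pm\rho\operatorname{sgn}k\right).
$$
Second, take $q=1$, average over $\pm\mathsf M$, and add a rotational Killing field. This gives a field $F_{\rm rot}$ with
$$
A_\parallel=(\sigma/4-1)I+(b/2)\mathsf J,\qquad A_\perp=(k/4-1)I .
$$

The first transverse eigenvalue of $F_\rho$, namely $k\beta_1-1$, is negative for small $\rho$. It is positive at $\rho=1$ if $k>1$, and at $\rho=1/2$ if $k<-8$. Let $\rho_0$ be its smallest zero. At $\rho=\rho_0$ we have
$$
\begin{aligned}
&\sigma\beta_1>k\beta_1>k\beta_2>\sigma\beta_2 &&\text{if } k>k_+,\\
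&\sigma\beta_2>k\beta_1>k\beta_2>\sigma\beta_1 &&\text{if } k<k_- .
\end{aligned}\tag{12}
$$
The first line follows from $\sigma>k>0$ and $\beta_1>0>\beta_2$.

In the second line, $\sigma=2a+|k|$ and $\beta_2>-\beta_1>0$, which gives the first two inequalities. Since $|k|\rho_0(1-\rho_0)=2$, the third is equivalent to $a(1-\rho_0)^2>2$. This holds because $a>8$ and $\rho_0<1/2$. Furthermore, $k<k_-$ gives $\rho_0<\sqrt{2/a}$, so in this case the total trace $2a\rho_0^2-4$ is negative.

In both lines of Eq. (12), the eigendirections are ordered as longitudinal, transverse, transverse, longitudinal.

*Step 3: passing to a nearby non-symmetric state.* Let $z^\epsilon=(i+\epsilon,i-\epsilon)$, so that $s(z^\epsilon)=\epsilon$. Let $\Phi_\tau\in\mathcal G$ be a smooth family, with $\tau$ in a compact interval, that fixes $o$ and whose derivative there fixes the vector $(1,-1)$. Then $\Phi_\tau(z^\epsilon)=z^\epsilon+O(\epsilon^2)$.

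At such points, $F_\rho$ gives $\dot s/s=k\beta_1-1+O(\epsilon)$, and both signs are available. Running one of two fixed fields $F_\rho$ for a time $O(\epsilon)$ therefore restores $s=\epsilon$. An isometry $O(\epsilon)$-close to the identity then restores $z^\epsilon$. These corrections are continuous in $\tau$. Hence $\Gamma_{z^\epsilon}$ contains a continuous family of matrices that tends uniformly to $D\Phi_\tau(o)$ as $\epsilon\to0$.

Apply this first to the time-one map of $F_{\rho_0}$. By Lemma 4, for small $\epsilon$ the semigroup $\Gamma_{z^\epsilon}$ has an interior point $D$ with four distinct positive eigenvalues. Its eigenvectors are close to the coordinate vectors, in the order (12). If $k<k_-$, then also $\det D<1$.

Next, for $0\le\tau\le\pi$, run $F_{\rm rot}$ for the time $2\tau/b$. Then run a fixed $F_\rho$ for the time that cancels the stretching or shrinking of $(1,-1)$. The derivative at $o$ is a positive diagonal matrix times the rotation of the longitudinal plane by $\tau$. In the order (12), its leading minors of orders 1, 2 and 3 are all positive multiples of $\cos\tau$.

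For small $\epsilon$, each of these minors, computed in the eigenbasis of $D$, therefore changes sign along the corrected family. So each vanishes somewhere, and Lemma 5 applies to $\Gamma_{z^\epsilon}$. By (11), its conclusion carries over to $\Gamma_z$ for every $z\in\Omega$.

*Step 4: sharing the contraction.* Step 1 (for $k>k_+$) or Step 3 (for $k<k_-$) provides $z\in\Omega$ and a real diagonalizable $C\in\Gamma_z$ with $0<\det C<1$. Consider the matrix that permutes an eigenbasis of $C$ cyclically and reverses one sign. Its determinant is one, so $\Gamma_z$ contains a positive multiple $P$ of it. Then
$$
(PC^n)^4=-(\det P)(\det C)^n\,I .
$$
For large $n$, the spectral radius of $PC^n\in\Gamma_z$ is below one. ∎

## V. Mean field coupling and instantaneous pulses

The finite value of $s_*$ depends on the form of the coupling. To see this, we consider the mean field coupling of Ref. [6] and the instantaneous pulses of Ref. [4]:
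$$
\mathcal I_j=J_{in}V_{th}S_j+J_{ex}v_{1-j},\tag{13}
$$
$$
\mathcal I_j=J_{in}r_j+J_{ex}r_{1-j}.\tag{14}
$$

**Theorem 5.** *For coupling (13) with $J_{ex}\ge0$, define $s_*$ by Eq. (7) with $k=a$. For coupling (13) with $J_{ex}<0$, and for coupling (14) with $J_{in}\ne J_{ex}$, put $s_*=\infty$. Then $s(t)\le\max\{s(0),s_*\}$ as long as the solution exists. If $s(0)>0$, every state with $0<s<\max\{s(0),s_*\}$ can be reached in finite time.*

*Proof.* With $\omega=\arg(z_1-z_0)$, Eq. (4) gives for the two couplings
$$
\frac{\dot s}s=\Delta h\,(aQ-1)-J_{ex}\cos^2\omega\qquad\text{and}\qquad
\frac{\dot s}s=\frac{J_{in}-J_{ex}}{2\pi}\sin2\omega-\Delta h .
$$
The first three rows of the table in Lemma 3 remain valid after constants are absorbed in $U$. So all isometries are fast.

For coupling (13) with $J_{ex}\ge0$, the upper bound follows from Lemma 1. The fourth row of the table gives $f$ with $b=0$, and the proof of Theorem 3 applies without the waiting stage.

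In the other cases, every level contains states with any given $\omega$. Dilations make $h$ arbitrarily small without changing $s$, $\omega$ or $Q$. Hence $\dot s$ takes positive values on every level, and it is negative when $x_0=x_1$. The same proof then applies, with short pieces of the unstimulated flow in place of the flow of $f$. ∎

## VI. Discussion

For threshold synapses, a single function, the hyperbolic distance between the populations, limits what a common stimulus can reach. Heterogeneity reduces this distance, and only the mismatch $J_{in}-J_{ex}$ can increase it. An excess of external coupling must be eight times larger than an excess of internal coupling before it can do so. None of the thresholds depends on $\bar\eta$. With instantaneous pulses and any mismatch, or with inhibitory mean field coupling, the reachable asymmetry is unlimited.

As an example, take $\Delta=1$, $V_{th}=50$ and $J_{in}=20$. At $\bar\eta=0$, Ratas and Pyragas found that the chimera-like state of the free network gives way to symmetric oscillations at $J_{ex}=11.9$ [6]. Our results give the following picture, with rounded endpoints.

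| Range of $J_{ex}$ | Response to a common stimulus |
|---|---|
| $19.94$ to $20.50$ | Every solution becomes symmetric. |
| $19.47$ to $19.94$, and $20.50$ to $21.72$ | Non-symmetric states can be steered and sustained, but for each fixed stimulus almost every solution becomes symmetric. |
| below $19.47$ or above $21.72$ | Suitable periodic stimuli produce stable non-symmetric responses. |

The stability question remains open at $k=k_\pm$, apart from the case $k=k_+=1$ covered by Theorem 1, and in the region $k<-8$, $a\le8$. The stimuli in our constructions are strong, and we give no lower bound on the basins of the stable responses. The corresponding problems for a prescribed maximal amplitude, or for finite networks, require further work. Theorems 1 and 2 hold at every amplitude, so they also give global bounds for the unstimulated model of Ref. [6].
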